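\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dsos}{d_{\mathrm{sos}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The degree of certificates for integer programming]
{Sum-of-squares certificates of optimal order for integer programming
and the semi-group membership problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Lasserre and Zeron showed that infeasibility of $Ax=b$, $x\in\nn^n$, is
certified by a polynomial that is nondecreasing along the columns of $A$
on the lattice points of a box containing $b$. Their degree bound grows
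with the box. We determine the least degree for every $b$, up to a factor
that depends only on $A$. Let $\tau$ be the least positive integer such
that every real solution $x\geq0$ has a non-integral entry below $\tau$.
Then every certificate has degree at least $2\tau-1$, and some certificate
has degree $O(m^2n\delta\tau)$, where $A$ is $m\times n$ and $\delta$
bounds its minors. The increments of this certificate are sums of squares,
so no box is needed. We also characterize the matrices for which a fixed
degree suffices for all $b$, give a certificate in closed form, and extend
the alternative to closed semi-groups in pointed cones.
\end{abstract}
\maketitle

\section{Introduction}
We study polynomial proofs that a vector $b$ does not belong to the
semi-group $S$ generated by the columns $A_1,\dots,A_n$ of an integer
$m\times n$ matrix $A$. If $Ax=b$ has no real solution $x\geq0$, the Farkas
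lemma gives a linear function that does not decrease along any column and
is negative at $b$. When only integer solutions are missing, a nonlinear
function is needed, and we ask how large its degree must be.

Building on the discrete Farkas lemma of \cite{lasserre}, Lasserre and
Zeron \cite[Theorem~11]{LZ} proved the following alternative. Let
$A\in\nn^{m\times n}$ and $b,\beta\in\nn^m$, with $\beta\geq b$ and
$\beta\geq A_k$ for all $k$. Then $b\notin S$ if and only if some
polynomial $p$, of degree at most $\beta_j$ in each variable $u_j$,
satisfies $p(b)<p(0)=0$ and
\begin{equation}\label{box}
p(u+A_k)\geq p(u)\quad\text{for all $k$ and all $u\in\nn^m$ with }
u+A_k\leq\beta .
\end{equation}
Bounding the total degree of $p$ gives, by duality, their hierarchy of
linear programming (LP) relaxations, which is exact at level
$|\beta|=\sum_j\beta_j$. Thus the degree bound and the number of
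inequalities in (\ref{box}) both grow with $b$. We know of no later
improvement of this bound.

Certificates of other kinds are classical. Superadditive duality
\cite{wolsey} and the Gomory functions of Blair and Jeroslow \cite{BJ}
characterize feasibility, but not by polynomials. The position of the holes
of $S$ relative to the faces of its cone is studied in \cite{TY,katthan}.
For a different proof system, Grigoriev \cite{grigoriev} showed that low
degree cannot detect that a large sum of Boolean variables is an integer.
Our lower bound expresses a similar phenomenon.

\subsection*{Contribution}
Relax the condition $x_k\in\nn$ to $x_k\in\nn\cup[t,\infty)$. Such
variables are called \emph{partial integer} in modelling practice
\cite{fico}. Let $\tau(b)$ be the least integer $t\geq1$ for which the
relaxed system $Ax=b$ is infeasible. Let $\delta$ be the largest absolute
value of a minor of $A$ of order $\operatorname{rank}A$.

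\medskip$\bullet$
Let $d_\beta(b)$ be the least degree of a certificate satisfying
(\ref{box}). Let $\dsos(b)$ be the least degree under the stronger demand
that the $n$ polynomials $p(u+A_k)-p(u)$ be sums of squares. Our main
result, Theorem~\ref{main}, is
\begin{equation}\label{intro}
2\tau(b)-1\;\leq\;d_\beta(b)\;\leq\;\dsos(b)\;\leq\;
17000\,m^2n\,\delta\,\tau(b).
\end{equation}
For each $A$, this gives the order of the first infeasible level of the LP
hierarchy, uniformly in $b$ and $\beta$. It also replaces (\ref{box}) by
$n$ polynomial identities that involve neither $b$ nor $\beta$. The bounds
on $\dsos$ hold for integer matrices with entries of either sign. The lower
bound is attained, and the order $\delta\tau$ is attained already for
$m=1$, $n=2$.

\medskip$\bullet$
We obtain a dichotomy (Corollary~\ref{dichotomy}). If the columns on each
face of the cone of $A$ generate all lattice points in the span of that
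face, then degree $O((mn\delta)^2)$ suffices for every $b\notin S$.
Otherwise the degree grows linearly along an arithmetic progression of
right-hand sides.

\medskip$\bullet$
The alternative extends to all closed semi-groups in a pointed cone, and
hence to mixed-integer systems with nonnegative real data
(Corollary~\ref{closed}).

\medskip$\bullet$
We give a certificate that is an explicit product of linear factors
(Theorem~\ref{explicit}). For a single equation with positive coefficients,
its degree is bounded in terms of $n$ and $\tau$ alone.

\subsection*{The method}
The proof of (\ref{intro}) has three parts.

\textbf{\{1\}} From a partial integer solution we build probability
distributions on $S$ and on $b-S$ with the same low-order moments. This
gives the lower bound.

\textbf{\{2\}} If no such solution exists, we show that $b$ is far from $S$
in a gauge adapted to $b$. The tool is a sign-compatible decomposition, as
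in the proximity theorem of Cook, Gerards, Schrijver and Tardos
\cite{CGST}.

\textbf{\{3\}} We smooth the indicator function of a neighbourhood of $S$,
truncate a Taylor series, and add a small term of high degree. The
smoothing is the FT-mollification of Diakonikolas, Kane and Nelson
\cite{DKN}, and the added term is modelled on the perturbation of Lasserre
and Netzer \cite{LN}. Here one perturbation has to correct all increments
at once, including those along arbitrarily short vectors.

\section{Notation and definitions}
We write $\nn=\{0,1,2,\dots\}$, $w'$ for the transpose of $w$, and
$|\alpha|=\sum_j\alpha_j$ for $\alpha\in\nn^m$. Degree means total degree.
The cone of sums of squares of real polynomials is denoted by $\Sigma$. It
contains every nonnegative univariate polynomial. We put
$\nabla_ap(u):=p(u+a)-p(u)$. Since
$\nabla_{a+c}\,p(u)=\nabla_ap(u+c)+\nabla_cp(u)$,
\begin{equation}\label{add}
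\{a:\nabla_ap\in\Sigma\}\quad\text{is closed under addition.}
\end{equation}
All semi-groups are additive and contain $0$.

\subsection*{The semi-group membership problem}
Let $A\in\zz^{m\times n}$ be nonzero, let $\delta$ be as above, and let
$b\in\zz^m$. Except in Theorem~\ref{sep} and Corollary~\ref{closed},
$$S:=\{Ax:x\in\nn^n\},\qquad C:=\{Ax:x\in\rr^n,\ x\geq0\}.$$
We call $(A,b,\beta)$ \emph{admissible} if all three have entries in $\nn$,
$\beta\geq b$, and $\beta\geq A_k$ for all $k$.

\begin{definition}
Let $p\in\rr[u_1,\dots,u_m]$ satisfy $p(b)<p(0)=0$. It is an
\emph{sos certificate} if $\nabla_{A_k}p\in\Sigma$ for all $k$. For
admissible $(A,b,\beta)$, it is a \emph{$\beta$-certificate} if (\ref{box})
holds. The least degrees of such certificates are $\dsos(b)$ and
$d_\beta(b)$, with $\min\emptyset=\infty$.
\end{definition}

Either kind of certificate proves $b\notin S$, since $p$ cannot decrease
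along a walk from $0$ to $b$ whose steps are columns of $A$. Reduction
modulo the polynomials $\prod_{i=0}^{\beta_j}(u_j-i)$ preserves the values
of $p$ on the lattice points of the box and does not raise its degree.
Hence $d_\beta(b)$ is exactly the least degree of a certificate in the
sense of \cite{LZ}.

\begin{definition}
For an integer $t\geq1$, put
$$X_t:=\{x\in\rr^n: Ax=b,\ x_k\in\nn\cup[t,\infty)\text{ for all }k\},$$
and let $\tau(b):=\min\{t\geq1:X_t=\emptyset\}$.
\end{definition}

\section{The degree of certificates for $\{Ax=b,\ x\in\nn^n\}$}

\subsection{Two lemmas on partial integer solutions}
The first lemma turns a point of $X_t$ into an obstruction to certificates
of degree at most $2t$.

\begin{lemma}\label{moments}
Let $x\in X_t$. There are random vectors $\xi,\eta$ with values in
$\{z\in\nn^n:z\leq x\}$ such that $\E f(\xi)=\E f(x-\eta)$ for every
polynomial $f$ of degree at most $2t$.
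\end{lemma}

\begin{proof}
We take the coordinates independent. It then suffices to match the moments
of $\xi_k$ and $x_k-\eta_k$ up to order $2t$. If $x_k\in\nn$, let
$\xi_k=x_k$ and $\eta_k=0$. Otherwise write $x_k=N+\theta$ with $N\geq t$
an integer and $0<\theta<1$. Let $v_0<\dots<v_{2N+1}$ be the points
$$0<\theta<1<1+\theta<\dots<N<N+\theta .$$
The numbers $\omega_i:=\prod_{j\neq i}(v_i-v_j)^{-1}$ alternate in sign. By
Lagrange interpolation, $\sum_i\omega_if(v_i)=0$ for every univariate $f$
of degree at most $2N$. For such $f$ we therefore have
$$\sum_{i\text{ even}}|\omega_i|f(v_i)=\sum_{i\text{ odd}}|\omega_i|f(v_i).$$
Taking $f=1$ shows that the two sides have the same total mass. After
normalization they define the laws of $\xi_k$ and of $x_k-\eta_k$.
\end{proof}

The second lemma produces a point of $X_t$ from an element of $S$ that is
close to $b$, relative to the position of $b$ in $C$.

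\begin{lemma}\label{margin}
Let $A$ have rank $m$, let $t\geq1$ be an integer, and put $R:=5n\delta t$.
If both vectors $b\pm R(b-s)$ lie in $C$ for some $s\in S$, then
$X_t\neq\emptyset$.
\end{lemma}

\begin{proof}
Write $s=Az$ with $z\in\nn^n$, and put $v:=b-s$ and $L:=3\delta t+1$. The
cone $C$ contains $s+(R+1)v$ and $s-(R-1)v$. As $nL\leq R-1$, it contains
$s\pm nLv$. We claim that there are $y^+,y^-\in\rr^n$ with
\begin{equation}\label{ypm}
Ay^\pm=\pm v,\qquad z+Ly^\pm\geq0,\qquad
|y^\pm_k|\geq1/\delta\ \text{ whenever }y_k^\pm\neq0 .
\end{equation}

Choose $x^+\geq0$ with $Ax^+=s+nLv$, and let $h:=(x^+-z)/(nL)$. The
polyhedron
$$\{y: Ay=v,\quad y_k\geq0\text{ if }h_k\geq0,\quad
y_k\leq0\text{ if }h_k\leq0\}$$
contains $h$, contains no line, and has dimension at most $n-1$. By
Carath\'eodory's theorem, $h$ is a convex combination of at most $n$
vertices plus a recession direction. Let $y^+$ be a vertex whose weight is
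at least $1/n$. All the summands obey the same sign constraints, so $y^+_k$
lies between $0$ and $nh_k$. Thus $z_k+Ly^+_k$ lies between $z_k$ and
$x^+_k$, and is nonnegative. The columns indexed by the support of $y^+$
are linearly independent, so they extend to a nonsingular $m\times m$
submatrix of $A$. Since $v$ is integral, Cramer's rule gives the last
condition in (\ref{ypm}). The same argument with $-v$ gives $y^-$.

Now let $x:=z+(\delta t+1)y^++\delta t\,y^-$, so that $Ax=b$. Fix $k$.
If $y_k^+=y_k^-=0$, then $x_k=z_k\in\nn$. If $y_k^+$ and $y_k^-$ are
nonnegative and not both zero, then $x_k\geq t$ by (\ref{ypm}). In the
remaining case $\mu:=\max(-y_k^+,-y_k^-)\geq1/\delta$ and $z_k\geq L\mu$,
whence
$$x_k\geq(L-2\delta t-1)\mu=\delta t\mu\geq t.$$
So $x\in X_t$.
\end{proof}

\subsection{The main result}
We first convert a separation between $b$ and $S$ into a certificate. This
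step uses neither integrality nor finite generation. We need the theorem of
Hurwitz \cite{hurwitz} (see also \cite{reznick}) that
$$y_1^{2D}+\dots+y_{2D}^{2D}-2D\,y_1\cdots y_{2D}\in\Sigma .$$
Put $\Theta(u):=\sum_{j=1}^r(1+u_j^{2D})$. Substituting $\pm1$ or $\pm u_j$
for each $y_i$ shows that
\begin{equation}\label{hur}
\Theta\pm u^\alpha\in\Sigma\qquad(\alpha\in\nn^r,\ |\alpha|\leq2D).
\end{equation}

\begin{theorem}\label{sep}
Let $C\subset\rr^m$ be a closed convex cone, $S\subset C$ a semi-group, and
$b\in C$. Let $g$ be an interior point of $C$ with $g-b\in C$, and let
$R\geq1$. Suppose that there is no $s\in S$ for which both vectors
$g\pm R(b-s)$ lie in $C$. Then there is a polynomial $p$ of degree at most
$3400\,m^2R$ with $p(b)<p(0)=0$ and $\nabla_sp\in\Sigma$ for all $s\in S$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of coordinates.}
The hypothesis implies $C\neq\rr^m$. Since $g$ is interior, the set
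$$Q:=\{w: w'g=1,\ w'v\geq0\text{ for all }v\in C\}$$
is nonempty and compact, and $C=\{v:w'v\geq0\text{ for all }w\in Q\}$. So
for each $s\in S$ there is $w\in Q$ with $|w'(b-s)|>1/R$.

Let $r\leq m$ be the dimension of the linear span of $Q$. Choose
$w_1,\dots,w_r\in Q$ spanning a parallelepiped of maximal $r$-dimensional
volume. By Cramer's rule, every $w\in Q$ is a combination of the $w_j$ with
coefficients in $[-1,1]$ (this is Auerbach's argument). Hence
$\sum_j|w_j'(b-s)|>1/R$ for all $s\in S$.

Let $\bar w:=\frac1r\sum_jw_j$, and let $W$ be the matrix with rows
$(w_j+\bar w)'/8$. From $w_j'v=8(Wv)_j-\frac4r\sum_i(Wv)_i$ we get
$\sum_j|w_j'v|\leq12\|Wv\|_1$. For $v\in C$ we have
$(Wv)_j\geq\bar w'v/8=\|Wv\|_1/(2r)$. Thus $W$ maps $C$ into the convex
cone
$$K:=\{a\in\rr^r: a_j\geq\|a\|_1/(2r)\text{ for all }j\}.$$
Also $0\leq w'b\leq1$ for $w\in Q$. If $p$ satisfies the conclusion for
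$WS$ and $Wb$, then $p(Wu)$ satisfies it for $S$ and $b$. We may therefore
work in $\rr^r$ and assume that
\begin{equation}\label{normal}
S\subset K,\qquad b\in[0,\tfrac14]^r,\qquad
\|b-s\|_1\geq\varepsilon:=\frac1{12R}\quad(s\in S).
\end{equation}

Adjoin to $S$ all $a\in K$ with $\|a\|_\infty\geq1/2$. The result, still
called $S$, is a semi-group satisfying (\ref{normal}). Repeated halving
shows that it is generated by its elements with $\|a\|_\infty\leq1$. By
(\ref{add}), it suffices to obtain $\nabla_ap\in\Sigma$ for these elements.

\medskip\emph{Step 2: smoothing.}
Put $\sigma:=2\pi r/\varepsilon$ and $D:=\lceil22r\sigma\rceil$. Let $\psi$
be the function on $\rr^r$ whose unitary Fourier transform equals
$\prod_j\sigma^{-1/2}\cos(\pi\zeta_j/(2\sigma))$ for
$\zeta\in[-\sigma,\sigma]^r$ and vanishes elsewhere. It is real and extends
to an entire function. Plancherel's theorem gives
$$\int\psi^2=1,\qquad
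\|\partial^\alpha\psi\|_{L^2}\leq\sigma^{|\alpha|},\qquad
\int y_j^2\,\psi(y)^2\,dy=\Big(\frac{\pi}{2\sigma}\Big)^2 .$$
Hence $\int\|y\|_1^2\psi(y)^2dy\leq\varepsilon^2/16$. By Markov's
inequality, the density $\psi^2$ gives mass at least $3/4$ to the ball
$B:=\{y:\|y\|_1<\varepsilon/2\}$.

For a measurable set $V$, define
$$\Phi_V(u):=\int_V\psi(u-y)^2\,dy .$$
The open set $U:=S+B$ contains $B$ and is disjoint from $b+B$. Therefore
\begin{equation}\label{gap}
\Phi_U(b)-\Phi_U(0)\leq\tfrac14-\tfrac34=-\tfrac12 .
\end{equation}
For $a\in S$ we have $U\subset U-a$ and $\Phi_U(u+a)=\Phi_{U-a}(u)$, so
\begin{equation}\label{incr}
\nabla_a\Phi_U=\Phi_{V_a},\qquad\text{where }V_a:=(U-a)\setminus U .
\end{equation}

\medskip\emph{Step 3: truncation.}
Let $\psi_\alpha(y):=(\partial^\alpha\psi)(-y)/\alpha!$. For each $u$, the
series $\psi(u-y)=\sum_\alpha\psi_\alpha(y)u^\alpha$ converges pointwise,
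and absolutely in $L^2(dy)$. Thus
$\Phi_V(u)=\sum_{\alpha,\gamma}u^{\alpha+\gamma}\int_V\psi_\alpha\psi_\gamma$,
with absolute convergence everywhere. Define
$$P_V(u):=\sum_{|\alpha|,|\gamma|\leq D}
u^{\alpha+\gamma}\int_V\psi_\alpha\psi_\gamma .$$
This polynomial has degree at most $2D$. Its Gram matrix is positive
semidefinite, so $P_V\in\Sigma$.

For a power series $f=\sum f_\alpha u^\alpha$, write
$[f]_\rho:=\sum|f_\alpha|\rho^{|\alpha|}$. Suppose that
$\int_V\psi_\alpha^2\leq\theta\,(\sigma^{|\alpha|}/\alpha!)^2$ for all
$\alpha$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{tail}
[\Phi_V-P_V]_2\leq\theta\sum_{|\alpha|+|\gamma|>D}
\frac{(2\sigma)^{|\alpha|+|\gamma|}}{\alpha!\,\gamma!}
=\theta\sum_{k>D}\frac{(4r\sigma)^k}{k!}\leq\theta\,2^{-D},
\end{equation}
because $k!\geq(k/e)^k$ and $8e<22$. For $V=U$ we can take $\theta=1$. For
$V=V_a$ we can take $\theta=2\sigma\|a\|_1$. Indeed, by Plancherel's
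theorem,
$\|\psi_\alpha(\cdot-a)-\psi_\alpha\|_{L^2}\leq
\sigma\|a\|_1\|\psi_\alpha\|_{L^2}$, and so
$$\int_{V_a}\psi_\alpha^2
=\int_U\big(\psi_\alpha(y-a)^2-\psi_\alpha(y)^2\big)\,dy
\leq2\sigma\|a\|_1\|\psi_\alpha\|_{L^2}^2 .$$

Fix $a\in S$ with $\|a\|_\infty\leq1$. By convexity,
$$[\nabla_au^\alpha]_1\leq(1+\|a\|_\infty)^{|\alpha|}-1
\leq\|a\|_\infty2^{|\alpha|},$$
so $[\nabla_af]_1\leq\|a\|_1[f]_2$ whenever $[f]_2<\infty$. The polynomial
$h_a:=\nabla_aP_U-P_{V_a}$ has degree at most $2D$. By (\ref{incr}),
$$h_a=(\Phi_{V_a}-P_{V_a})-\nabla_a(\Phi_U-P_U).$$
Hence (\ref{tail}) yields
\begin{equation}\label{error}
[h_a]_1\leq\mu_a:=(2\sigma+1)\,2^{-D}\,\|a\|_1 ,
\end{equation}
and (\ref{hur}) gives $h_a+\mu_a\Theta\in\Sigma$.

\medskip\emph{Step 4: correction.}
For $-1\leq\kappa<1$ we have $(1-\kappa^{2D+1})/(1-\kappa)\geq1/2$.
Consequently, for real $x\neq y$,
$$\frac{x^{2D+1}-y^{2D+1}}{x-y}\geq\tfrac12\max(|x|,|y|)^{2D}.$$
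Let $G(u):=\sum_j(u_j+2u_j^{2D+1})$. Then
$\nabla_aG-\sum_ja_j(1+u_j^{2D})$ is a sum of nonnegative univariate
polynomials. Put $\lambda:=2r(2\sigma+1)2^{-D}$, which does not depend on
$a$. Since $a\in K$, we have $\lambda a_j\geq\mu_a$ for all $j$, and so
$\lambda\nabla_aG-\mu_a\Theta\in\Sigma$. Define
$$p:=P_U-P_U(0)+\lambda G .$$
Then $p(0)=0$ and
$$\nabla_ap=P_{V_a}+(h_a+\mu_a\Theta)+(\lambda\nabla_aG-\mu_a\Theta)
\in\Sigma .$$
As $G(b)\leq r$, the bounds (\ref{gap}) and (\ref{tail}) give
$$p(b)\leq-\tfrac12+\big(2+2r^2(2\sigma+1)\big)2^{-D}
\leq-\tfrac12+D^22^{-D}<0 .$$
Finally, $\deg p\leq2D+1\leq1056\pi r^2R+3\leq3400\,m^2R$.
\end{proof}

\begin{theorem}\label{main}
Let $A\in\zz^{m\times n}$ be nonzero and let $b\in\zz^m$.

{\rm\bf(a)} With the value $\infty$ allowed,
$$2\tau(b)-1\;\leq\;\dsos(b)\;\leq\;17000\,m^2n\,\delta\,\tau(b).$$

{\rm\bf(b)} If $(A,b,\beta)$ is admissible, then
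$2\tau(b)-1\leq d_\beta(b)\leq\dsos(b)$.

{\rm\bf(c)} If $C$ contains no line, in particular if
$A\in\nn^{m\times n}$, then $b\notin S$ if and only if $\tau(b)<\infty$. So
either $Ax=b$ has a solution in $\nn^n$ or an sos certificate exists, and
not both.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $x\in X_t$, take $\xi,\eta$ from
Lemma~\ref{moments}, and let $p$ be a certificate of either kind. There are
walks from $0$ to $A\xi$ and from $b-A\eta$ to $b$ whose steps are columns
of $A$. In the admissible case both stay in the box $0\leq u\leq b$,
because $\xi,\eta\leq x$. Hence $p(A\xi)\geq0$ and
$p(b-A\eta)\leq p(b)<0$. Lemma~\ref{moments}, applied to $f(z)=p(Az)$,
shows that $\deg p\geq2t+1$. This holds for all $1\leq t<\tau(b)$, and a
certificate is never constant. Both lower bounds follow.

\emph{Upper bounds.} Every sos certificate is a $\beta$-certificate, which
completes (b). For (a), let $\tau(b)<\infty$. If $b\notin C$, the Farkas
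lemma gives an sos certificate of degree one. If $b\in C$, deleting
redundant equations leaves the sets $X_t$ unchanged and does not increase
$\delta$. A certificate for the smaller system is also one for the original
system. So we may assume that $A$ has rank $m$.

The cone $C$ is defined by finitely many homogeneous inequalities with
integer coefficients. Let $g_0$ be an interior point of $C$, so short that
each of the corresponding linear forms is less than $1$ at $g_0$. An
integer vector $v$ then lies in $C$ if and only if $v+g_0$ does. Put
$g:=b+g_0$ and $R:=5n\delta\tau(b)$. The vectors $b\pm R(b-s)$ are integral
for $s\in S$, and $X_{\tau(b)}=\emptyset$. By Lemma~\ref{margin}, the
hypothesis of Theorem~\ref{sep} holds, and that theorem gives the bound.

\emph{Part} (c). If $b\in S$, then no $X_t$ is empty. Conversely, if $C$
contains no line, the entries $x_k$ with $A_k\neq0$ are bounded on
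$\{x\geq0:Ax=b\}$. For large $t$ these entries are integers at every point
of $X_t$. Thus $X_t\neq\emptyset$ forces $b\in S$.
\end{proof}

\begin{rem}
Finding an sos certificate of degree at most $d$ is a semidefinite
feasibility problem with $n$ blocks of order at most
$\binom{m+\lfloor d/2\rfloor}{m}$. The vector $b$ enters only through the
normalization $p(b)=-1$. By Theorem~\ref{main},
$\dsos(b)\leq17000\,m^2n\delta\,d_\beta(b)$, so removing the box costs only
a factor depending on $A$. We have not optimized the constant, and we do
not claim that the factor $m^2n$ is best possible. The bound
$d_\beta(b)\leq|\beta|$ of \cite{LZ} for $b\notin S$ remains valid, and can
be numerically smaller.
\end{rem}

\begin{corollary}\label{closed}
Let $C\subset\rr^m$ be a closed convex cone that has nonempty interior and
contains no line. Let $S\subset C$ be a closed semi-group and $b\in\rr^m$.
Then $b\notin S$ if and only if some polynomial $p$ satisfies $p(b)<p(0)=0$
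and $\nabla_sp\in\Sigma$ for all $s\in S$.
\end{corollary}

\begin{proof}
Such a $p$ is nonnegative on $S$, so its existence implies $b\notin S$. If
$b\notin C$, a linear $p$ exists. Let $b\in C\setminus S$, and let $g$ be
the sum of $b$ and an interior point of $C$. The closed convex set
$\{v:g\pm v\in C\}$ has recession cone $C\cap(-C)=\{0\}$, so it is bounded.
As $b$ has positive distance from $S$, Theorem~\ref{sep} applies for large
$R$.
\end{proof}

This covers the mixed-integer semi-groups
$\{Ax:x\geq0,\ x_k\in\zz\text{ for }k\in I\}$, for any real matrix $A\geq0$
and any index set $I$.

\section{Consequences for the linear programming relaxations}

\subsection{The level of the hierarchy}
Let $(A,b,\beta)$ be admissible and let $c\in\rr^n$. The relaxation of
level $\ell$ in \cite{LZ} has variables $y[k,u]\geq0$, indexed as in
(\ref{box}), and constraints
\begin{equation}\label{lp}
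\sum_{k,u}y[k,u]\,\nabla_{A_k}p(u)=p(b)-p(0)
\qquad\text{whenever }\deg p\leq\ell .
\end{equation}
Its value $J_\ell$ is the infimum of $\sum_{k,u}c_k\,y[k,u]$. Level one is
the usual LP relaxation of $J_\bullet:=\inf\{c'x:Ax=b,\ x\in\nn^n\}$.

\begin{corollary}\label{hier}
Let $t\geq1$ be an integer.

{\rm\bf(a)} If $X_t=\emptyset$, the relaxation of level
$17000\,m^2n\delta t$ is infeasible, whatever the admissible $\beta$.

{\rm\bf(b)} If $x\in X_t$, then $J_{2t}\leq c'x$. In particular
$J_1=\dots=J_{2t}$ whenever the LP relaxation has an optimal solution whose
non-integral entries are all at least $t$.
\end{corollary}

\begin{proof}
No $y\geq0$ satisfies (\ref{lp}) for a $\beta$-certificate $p$, so (a)
follows from Theorem~\ref{main}. For (b), take the two random walks from
the proof of that theorem, with $\xi_k$ and $\eta_k$ steps of type $k$
respectively. Let $y[k,u]$ be the expected total number of steps of type
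$k$ that start at $u$. The left side of (\ref{lp}) telescopes to
$$\E p(A\xi)-p(0)+p(b)-\E p(b-A\eta).$$
By Lemma~\ref{moments}, this equals $p(b)-p(0)$ when $\deg p\leq2t$. The
same lemma gives $\sum_uy[k,u]=\E\xi_k+\E\eta_k=x_k$.
\end{proof}

By the Farkas lemma, the first infeasible level is $d_\beta(b)$. Since
$d_\beta(b)$ and $\dsos(b)$ are both of order $\tau(b)$, the next result
decides when one fixed level settles membership for all $b$. The cone $C$
counts as one of its own faces.

\begin{corollary}\label{dichotomy}
Let $A\in\zz^{m\times n}$ be nonzero, and consider the condition
\begin{equation}\label{face}
\sum_{A_k\in F}\zz A_k=\zz^m\cap\operatorname{span}F
\qquad\text{for every face $F$ of $C$.}
\end{equation}

{\rm\bf(a)} If (\ref{face}) holds, then $\tau(b)\leq n\delta$ and
$\dsos(b)\leq17000\,(mn\delta)^2$ for all $b\in\zz^m\setminus S$.

{\rm\bf(b)} If (\ref{face}) fails, there are $v,a\in C\cap\zz^m$ such that,
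for every integer $t\geq1$, the vector $b=v+ta$ lies outside $S$ and has no
certificate of either kind of degree at most $2t$.
\end{corollary}

\begin{proof}
(a) Let $x\in X_{n\delta}$. We must show that $b\in S$. Put
$J:=\{k:x_k\notin\zz\}$ and $a:=\sum_{k\in J}A_k$. Let $F$ be the face of
$C$ that has $a$ in its relative interior. It contains $A_k$ for all
$k\in J$. By (\ref{face}), the integer vector $A(x-\lfloor x\rfloor)$ is an
integer combination of columns lying in $F$. For each such column $A_i$ we
have $a-\epsilon A_i\in C$ for some rational $\epsilon>0$. Clearing
denominators gives $Ma-NA_i\in S$ with integers $M,N\geq1$, and adding
$(N-1)A_i$ gives $-A_i\in S-Ma$. It follows that $b=Az$ for some
$z\in\zz^n$ with $z_k\geq0$ for all $k\notin J$.

We finish with the rounding argument of \cite{CGST}. Consider the pointed
cone of vectors in $\ker A$ that are sign-compatible with $z-x$. By
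Cramer's rule, its extreme rays are spanned by integer vectors with entries
at most $\delta$ in absolute value. So $z-x=\sum_{i=1}^N\lambda_ig^i$ for
some $N\leq n$, some such vectors $g^i$, and some $\lambda_i\geq0$. The
vector
$$z^*:=z-\sum_i\lfloor\lambda_i\rfloor g^i
=x+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)g^i$$
is integral and satisfies $Az^*=b$. For $k\notin J$, the entry $z_k^*$ lies
between $x_k$ and $z_k$, and so is nonnegative. For $k\in J$ we have
$z^*_k\geq x_k-n\delta\geq0$. Thus $b\in S$. The degree bound now follows
from Theorem~\ref{main}.

(b) Choose a face $F$ and an integer vector $v=\sum_{A_k\in F}\theta_kA_k$
outside $\sum_{A_k\in F}\zz A_k$. We may assume $0\leq\theta_k<1$. Let
$a:=\sum_{A_k\in F}A_k$. The point $b=v+ta$ lies in $F$, so any nonnegative
representation of it uses only columns in $F$. Hence $b\notin S$. The
coefficients $\theta_k+t$ give a point of $X_t$, so $\tau(b)\geq t+1$, and
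Theorem~\ref{main} applies.
\end{proof}

\subsection{A certificate in closed form}
The following construction is independent of Theorem~\ref{sep}. Its degree
can be large when $m>1$, but it gives small constants when $m=1$.

\begin{theorem}\label{explicit}
Let $A\in\nn^{m\times n}$, $w\in\nn^m$ and $H>0$. Put
$Z:=\{w's:s\in S\}\cap[0,H)$, let $N$ be the number of elements of $Z$, and
define
$$p(u):=(w'u-H)^{2N+1}\prod_{z\in Z}(w'u-z)^2 .$$
Then $p(0)=0$ and $\nabla_sp\in\Sigma$ for all $s\in S$. Moreover, let
$b\in\nn^m\setminus S$.

{\rm\bf(a)} With $M:=|b|+2$, $w_j:=M^m+M^{j-1}$ and $H:=w'b+1$, the
polynomial $p$ is an sos certificate for $b$.

{\rm\bf(b)} If $m=1$ and the least entry of $A$ is $a>0$, then
$$\dsos(b)\leq1+4\min\Big\{a\,\tau(b),\ \binom{n+\tau(b)-1}{n}\Big\}.$$
\end{theorem}

\begin{proof}
Write $p(u)=q(w'u)$. Since $0\in Z$, we have $p(0)=0$. Let $s\in S$ and
$\alpha:=w's$, and assume $\alpha>0$, as otherwise $\nabla_sp=0$. It
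suffices to prove that $q(\zeta+\alpha)\geq q(\zeta)$ for all real $\zeta$.
The polynomial $q$ is nonpositive on $(-\infty,H]$, and is nonnegative and
increasing on $[H,\infty)$. So we may assume that $v:=H-\zeta-\alpha>0$.

Split $Z$ into maximal arithmetic progressions with difference $\alpha$.
Let $Y$ be one of them, with $l$ elements and largest element $z^*$. Since
$S$ is a semi-group, maximality gives $z^*+\alpha\geq H$. Thus
$y:=z^*-\zeta\geq v$, and
$$|l\alpha-y|\leq y\,(1+l\alpha/v)\leq y\,(1+\alpha/v)^l .$$
The products $\prod_{z\in Y}|\zeta+\alpha-z|$ and $\prod_{z\in Y}|\zeta-z|$
share $l-1$ factors. Their remaining factors are $|l\alpha-y|$ and $y$
respectively. Therefore
$$v^l\prod_{z\in Y}|\zeta+\alpha-z|\leq(v+\alpha)^l\prod_{z\in Y}|\zeta-z| .$$
Multiply over all $Y$, square, and use $v\leq v+\alpha$ once more. This
gives $|q(\zeta+\alpha)|\leq|q(\zeta)|$. Both values of $q$ are
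nonpositive, so the claim follows.

(a) This is the classical aggregation of equations. Let $u\in\nn^m$. If
$|u|<M$, the digits of $w'u$ in base $M$ are $u_1,\dots,u_m,|u|$. If
$|u|\geq M$, then $w'u\geq M^{m+1}>w'b$. So $w'u=w'b$ only for $u=b$. Hence
$w'b\notin Z$ and $p(b)<0$.

(b) Take $w=1$ and $H=b+1$. Then $p$ is an sos certificate of degree
$4N+1$. We have $b<a\tau(b)$, since otherwise the solution with the single
nonzero entry $b/a$ would lie in $X_{\tau(b)}$. Thus $N\leq a\tau(b)$. Also
each element of $Z$ is a sum of at most $\tau(b)-1$ entries of $A$, with
repetition allowed, which gives the binomial bound.
\end{proof}

\begin{example}
The matrix
$A=\left[\begin{smallmatrix}1&1&1&1\\0&2&3&4\end{smallmatrix}\right]$ from
\cite[Example~2.4]{TY} satisfies (\ref{face}). Its semi-group misses the
points $b=(k,1)'$, $k\geq1$, all of which lie in $C$. For these points
$|\beta|\geq k+4$. Theorem~\ref{explicit}, with $w=(0,1)'$ and $H=2$, gives
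the single sos certificate $u_2^2(u_2-2)^3$ for all of them.
\end{example}

\begin{example}[Sharpness]
Let $A=[2]$ and $b=\beta=2t-1$ with $t\geq2$. Then $\tau(b)=t$, and
$d_\beta(b)\leq\beta=2t-1$ by \cite{LZ}. So the lower bound in
(\ref{intro}) is attained.

Next let $a=2r+1\geq3$ and $A=[a,\ a+2]$, and let $b=a^2-2$ be the
Frobenius number. Here (\ref{face}) holds and $\delta=a+2$. Also
$\tau(b)\leq a$, because every real solution $x\geq0$ has entries below
$a$. The semi-group $S$ consists of the numbers $ka+2i$ with
$0\leq i\leq k$. For $0\leq i\leq k\leq r-1$ we have
$$b-(ka+2i+1)=(a-k-1)a+2(r-i-1)\in S .$$
Thus the $r(r+1)$ numbers $ka+j$, with $0\leq k\leq r-1$ and
$0\leq j\leq2k+1$, lie alternately in $S$ and in $b-S$ when listed in
increasing order. They all lie in $[0,b]$. For any $\beta$-certificate $p$,
the polynomial $p-p(b)/2$ is alternately positive and negative at these
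points. Hence
$$d_\beta(b)\geq r(r+1)-1=\frac{a^2-5}{4}.$$
So with $m=1$ and $n=2$, both the order $\delta\tau$ in Theorem~\ref{main}
and the order $\delta^2$ in Corollary~\ref{dichotomy}(a) are attained.
\end{example}

{\small
\begin{thebibliography}{99}
\bibitem{BJ}
C.E. Blair, R.G. Jeroslow. The value function of an integer program.
{\em Math. Program.} {\bf 23} (1982), 237--273.
\bibitem{CGST}
W. Cook, A.M.H. Gerards, A. Schrijver, \'E. Tardos. Sensitivity theorems in
integer linear programming. {\em Math. Program.} {\bf 34} (1986), 251--264.
\bibitem{DKN}
I. Diakonikolas, D.M. Kane, J. Nelson. Bounded independence fools degree-2
threshold functions. {\em Proc. 51st IEEE FOCS}, 2010. arXiv:0911.3389.
\bibitem{fico}
FICO Xpress Optimization. {\em MIP formulations and linearizations},
section ``Partial integer variables''.
\bibitem{grigoriev}
D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack.
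{\em Comput. Complexity} {\bf 10} (2001), 139--154.
\bibitem{hurwitz}
A. Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen
Mittels. {\em J. Reine Angew. Math.} {\bf 108} (1891), 266--268.
\bibitem{katthan}
L. Katth\"an. Non-normal affine monoids. arXiv:1209.6258.
\bibitem{lasserre}
J.B. Lasserre. A discrete Farkas lemma.
{\em Discr. Optim.} {\bf 1} (2004), 67--75.
\bibitem{LN}
J.B. Lasserre, T. Netzer. SOS approximations of nonnegative polynomials via
simple high degree perturbations. {\em Math. Z.} {\bf 256} (2007), 99--112.
\bibitem{LZ}
J.B. Lasserre, E.S. Zeron. Certificates and relaxations for integer
programming and the semi-group membership problem. arXiv:0905.1608.
\bibitem{reznick}
B. Reznick. Forms derived from the arithmetic-geometric inequality.
{\em Math. Ann.} {\bf 283} (1989), 431--464.
\bibitem{TY}
A. Takemura, R. Yoshida. Saturation points on faces of a rational
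polyhedral cone. arXiv:math/0605479.
\bibitem{wolsey}
L.A. Wolsey. Integer programming duality: price functions and sensitivity
analysis. {\em Math. Program.} {\bf 20} (1981), 173--195.
\end{thebibliography}}
\end{document}
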